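# Two Convex Quadratic Constraints Are Universal for Deterministic Team Decisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study static teams whose decisions must satisfy finitely many convex quadratic constraints, with rational coefficients, for every state of nature. We ask which sets of decision functions such constraints can impose on a part of the team. We show that a set arises in this way if and only if it is bounded, convex, scale invariant and effectively closed. Two constraints and four additional players always suffice. In particular, a function can be enforced as the only feasible decision if and only if it is homogeneous of degree one and computable. We then show that the optimal worst case costs are exactly the reals that can be computably approximated from below. Already for two players and two constraints, no algorithm approximates the optimal cost within any fixed factor. Finally, we give semidefinite programs that converge to the optimal cost, with an error bound under strict feasibility.

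## I. Introduction

We consider a static team in which player $i$ measures a block $x_i$ of the state of nature $x$ and decides $u_i=\mu_i(x_i)$. The decisions have to satisfy

$$F_j(x,\mu(x))\le 0\quad\text{for all }x,\qquad j=0,\dots,M,\tag{1}$$

where

$$F_j(x,u)=x^*Q_jx+2x^*S_ju+u^*R_ju,\qquad R_0\succ0,\quad R_j\succeq0 .$$

Bounds on a worst case cost and on the power of the players are of this form.

Team theory goes back to Marschak [1], and Radner [2] proved that linear decisions are optimal in the linear quadratic Gaussian case. For a single inequality, it was shown in [3] that (1) has a linear solution whenever it has a solution. The case of several inequalities was left open in [4]. In [5], Gattami treats Gaussian teams with quadratic constraints and describes the linear solutions of (1) by matrix inequalities. Theorem 4 of that paper also states that a solvable system (1) always has a linear solution. The following example shows that this statement is not correct.

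**Example 1.** One player measures $(a_1,a_2,a_3)\in\mathbb R^3$ and chooses $u\in\mathbb R$ subject to

$$(u-a_k)(u-a_l)\le0,\qquad 1\le k<l\le 3 .$$

The only solution is the median of $a_1,a_2,a_3$, which is not linear.

The argument in [5] finds a linear decision for each covariance matrix of $x$ and then passes to one decision for all covariances. That step fails because the maximum over the multipliers of the constraints need not be concave in the covariance.

This raises the question of which decisions the constraints (1) can enforce. For a single player, a unique solution is semialgebraic, like the median, and one might expect a similar restriction for teams. We show that the only restrictions are those that come from boundedness, convexity, scaling and computability. Any set of decisions compatible with these is obtained by adding four players and confining the joint decision to the intersection of a ball and a half-space.

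Many hardness results are known in control [6]. Recent undecidability results concern decentralized decisions for finite-state systems [7] and the stability of model predictive control [8], both over an unbounded time horizon. For Witsenhausen's nonconvex problem, nonlinear optimal controllers are shown in [9] to have no closed form. Our problem is static and convex, and we determine exactly which solution sets, solutions and costs occur. We know of no earlier characterization of this kind for teams.

The form of our results is modeled on Higman's embedding theorem [10] and its analogues in symbolic dynamics [11], [12]. In finite dimensions the corresponding statement fails, since not every convex semialgebraic set is a projection of a linear matrix inequality [13]. Two ideas in the proof are borrowed. Encoding Diophantine equations by matrix products is standard (see [14], and [15] for a use of such matrix problems in control). Our distance functions are barrier certificates in the sense of [16].

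## II. Notation

| Symbol | Meaning |
|---|---|
| $A^*$ | The transpose of $A$. |
| $\lvert x\rvert$, $\lVert A\rVert$ | The Euclidean norm and the induced norm. |
| $\mathcal C$ | The set of all functions $\mu(x)=(\mu_1(x_1),\dots,\mu_N(x_N))$, where $\mu_i:\mathbb R^{p_i}\to\mathbb R^{m_i}$, $\sum p_i=n$, $\sum m_i=m$. It has the topology of pointwise convergence. |
| homogeneous | $\mu(sx)=s\mu(x)$ for all $s\in\mathbb R$. |
| enumerable | Listed by an algorithm, that is, recursively enumerable. |
| left-c.e. | A real $\omega$ such that the set of rationals below $\omega$ is enumerable. |

All matrices in (1) are rational. The classical results that we use are stated in the Appendix.

## III. Feasible Sets of Deterministic Team Problems

Call a set $\mathcal D\subset\mathcal C$ *representable* if there is a system (1) for a team of $N'\ge N$ players such that $\mathcal D$ consists of those $(\mu_1,\dots,\mu_N)$ that extend to a solution $(\mu_1,\dots,\mu_{N'})$.

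A *sample* is a triple $(i,v,u)$ with $v\in\mathbb R^{p_i}$ and $u\in\mathbb R^{m_i}$. We identify a decision $\mu$ with the set of its samples $(i,v,\mu_i(v))$. A *pattern* is a finite list of pairs $(i,B)$, where $B\subset\mathbb R^{p_i+m_i}$ is an open box with rational corners. A set of samples *shows* the pattern if, for each pair $(i,B)$, it contains a sample $(i,v,u)$ with $(v,u)\in B$.

Consider the following properties of $\mathcal D$.

- **(P1)** There is an integer $c\ge1$ such that $|\mu(x)|\le c|x|$ for all $\mu\in\mathcal D$ and all $x$.
- **(P2)** $\mathcal D$ is convex.
- **(P3)** If $\mu\in\mathcal D$ and $s\ne0$, then $x\mapsto s^{-1}\mu(sx)$ is in $\mathcal D$.
- **(P4)** $\mathcal D$ is *effectively closed*: there is an enumerable list of patterns such that $\mu\in\mathcal D$ if and only if $\mu$ shows none of them.

The bound in (P1) is equivalent to $|\mu_i(v)|\le c|v|$ for all $i$ and $v$. Property (P4) says that an algorithm can reject any decision outside $\mathcal D$ from finitely many approximate samples.

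**Theorem 1.** *Every representable set satisfies (P1)–(P4).*

**Proof.** Since $R_0\succ0$, the inequality $F_0(x,u)\le0$ implies $|u|\le c|x|$ for some $c$. Setting the measurements of the additional players to zero gives (P1). Properties (P2) and (P3) hold because $F_j$ is convex in $u$ and is a quadratic form in $(x,u)$.

For (P4), consider arrays consisting of $K$ samples for each of the first $N$ players. Let $\mathcal E_K$ be the set of arrays with the following property. Any $K$ measurements for each additional player can be completed to samples so that all inequalities hold at each of the $K^{N'}$ points obtained by picking one sample per player. The set $\mathcal E_K$ is defined by a first-order formula. It is closed, because $F_0\le 0$ bounds the completing decisions.

All arrays taken from a decision $\mu\in\mathcal D$ lie in $\mathcal E_K$. Conversely, suppose that all arrays taken from $\mu$ lie in $\mathcal E_K$, for every $K$. Then the additional players can satisfy (1) on any finite set of states. By including the measurement $0$ for every player, we see that they can do so with $|\mu_i(v)|\le c|v|$. Functions with this bound form a compact set by Tychonoff's theorem, so $\mu\in\mathcal D$.

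It remains to list all arrays of rational open boxes whose product is disjoint from some $\mathcal E_K$. This can be done by Proposition 2. ∎

**Remark.** Measurability has no effect on feasibility or on optimal costs. A solution of (1) remains a solution if each $\mu_i$ is replaced by a selection from the closure of its graph, and the lexicographically smallest selection is Borel.

## IV. Enforcing an Enumerable Family of Constraints

In this section, we construct two players that make two constraints do the work of infinitely many. The first player measures $y$ and decides $h$. The second measures $z=(\zeta,w)$ and decides $(g,\tilde g)$, where $w,\tilde g\in\mathbb R^d$. For an enumerable set $\Gamma\subset\mathbb Q^d$, write

$$\Sigma=\text{closure of }\{sw:\ s\in\mathbb R,\ w\in\Gamma\cup\{0\}\}.$$

**Lemma 1.** *From an enumeration of $\Gamma$, one can compute an integer $\kappa$ and rational matrices $P,T,\Lambda$, of sizes depending only on $d$, such that the forms*

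$$\begin{aligned}H_0&=|h|^2+|g|^2+|\tilde g|^2-65\kappa^4\,y^*\Lambda h-2|z-Ty|^2,\\ H_1&=y^*h-2\zeta^*g-2|\zeta-Py|^2\end{aligned}\tag{2}$$

*have the following properties.*

*(a) If a decision satisfies $H_0\le0$ everywhere and $H_1\le 0$ wherever $w=0$, then $\tilde g(0,sw)=0$ for all $w\in\Gamma$ and $s\in\mathbb R$.*

*(b) There are continuous functions $h(y)$ and $g(\zeta)$, with $|h|^2\le2\kappa^4|y|^2$ and $|g|\le|\zeta|$, such that $H_0\le0$ and $H_1\le0$ whenever $|\tilde g|\le\operatorname{dist}(w,\Sigma)$.*

**Proof.** Clearing denominators, we may assume that $\Gamma\subset\mathbb Z^d$. By Proposition 1,

$$\Gamma=\{w(k):\ k\in\mathbb Z^{d'},\ \pi_0(k)=0\},$$

where $w(k)$ consists of the first $d$ coordinates of $k$. The polynomial $\pi(k)=(1+|w(k)|^2)\pi_0(k)$ has the same zeros as $\pi_0$, and

$$\operatorname{dist}(w(k),\Sigma)\le|\pi(k)|\quad\text{for all }k\in\mathbb Z^{d'}.\tag{3}$$

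Let $\phi(k)$ be the vector of all monomials in $k$ of degree at most $\Delta+2$, with $\Delta$ as in Proposition 1. Then $\pi(k)=q^*\phi(k)$ and $w(k)=W\phi(k)$ for an integer vector $q$ and an integer matrix $W$. Changing one coordinate of $k$ by $\pm1$ multiplies $\phi(k)$ by one of $2d'$ integer matrices $B$. Let $\Pi$ be the orthogonal projection onto $q^\perp$.

We define $E=2d'+2$ pairs of linear maps $(P_e,T_e)$, called rules.

| Rule | Argument | $P_e$ | $T_e$ |
|---|---|---|---|
| start | $s\in\mathbb R$ | $0$ | $(s\phi(0),0)$ |
| step, one for each $B$ | $\xi$ | $\xi$ | $(B\xi,0)$ |
| output | $\xi$ | $\Pi\xi$ | $(0,W\Pi\xi)$ |

The vector $y=(y_1,\dots,y_E)$ has one block for each rule. Set

$$Py=\sum_eP_ey_e,\qquad Ty=\sum_eT_ey_e,\qquad \Lambda=\mathbf{diag}(I,2I,\dots,EI).$$

Let $\kappa$ be an integer that exceeds $E$, $\|P\|$, $\|T\|$ and $\|W\|+|q|$.

*Proof of (a).* The inequality $H_0\le0$ at the origin gives $g(0)=0$. Suppose that $g(P_e\xi,0)=0$, and let $y$ have $\xi$ in block $e$ and zeros elsewhere. The inequality $H_1\le0$ at $z=(Py,0)$ gives $y^*h(y)\le0$. Since $\Lambda y=ey$, the inequality $H_0\le0$ at $z=Ty$ shows that $g$ and $\tilde g$ vanish at $T_e\xi$.

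The start and step rules now give $g(s\phi(k),0)=0$ for all $s$ and $k$. If $\pi(k)=0$, the output rule gives $\tilde g(0,sw(k))=0$.

*Proof of (b).* Let $\mathcal R=\{s\phi(k):s\in\mathbb R,\ k\in\mathbb Z^{d'}\}$ and $\delta(z)=\operatorname{dist}(z,\mathcal R\times\Sigma)$. Every rule satisfies

$$\delta(T_e\xi)\le\kappa\operatorname{dist}(P_e\xi,\mathcal R).\tag{4}$$

For the start rule, the left side is zero. For a step rule, (4) follows from $B\mathcal R\subset\mathcal R$. For the output rule, let $\rho=|\Pi\xi-s\phi(k)|$. Then $|s\pi(k)|=|q^*(s\phi(k)-\Pi\xi)|\le|q|\rho$, so (3) gives

$$\operatorname{dist}(W\Pi\xi,\Sigma)\le(\|W\|+|q|)\rho .$$

Taking the infimum over $s$ and $k$ proves (4).

For $y\ne0$, put

$$\lambda=\frac{y^*\Lambda y}{|y|^2}\in[1,E],\qquad r=\Lambda y-\lambda y,\qquad D=\operatorname{dist}(Py,\mathcal R).$$

Then $r\perp y$, $|r|\le\kappa|y|$ and $D\le\kappa|y|$. Define

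$$h(y)=r+\frac{D^2}{|y|^2}\,y,\qquad g(\zeta)=\frac{\operatorname{dist}(\zeta,\mathcal R)^2}{|\zeta|^2}\,\zeta,$$

and let $r,D,h,g$ be zero at the origin. The functions $h$ and $g$ are continuous and satisfy the stated bounds. By the triangle inequality,

$$H_1=D^2-2\operatorname{dist}(\zeta,\mathcal R)^2-2|\zeta-Py|^2\le0 .$$

To bound $H_0$, let $e$ be an integer nearest to $\lambda$, and obtain $y'$ from $y$ by keeping only block $e$. All other eigenvalues of $\Lambda$ are at distance at least $1/2$ from $\lambda$, so $|y-y'|\le2|r|$. Applying (4) to $y'$ gives

$$\delta(Ty)\le\kappa(D+2\kappa|r|)+2\kappa|r|\le\kappa D+4\kappa^2|r|.$$

Since $|g|^2+|\tilde g|^2\le\delta(z)^2$, it follows that

$$|g|^2+|\tilde g|^2-2|z-Ty|^2\le2\delta(Ty)^2\le4\kappa^2D^2+64\kappa^4|r|^2 .$$

We also have $|h|^2\le|r|^2+\kappa^2D^2$ and $y^*\Lambda h\ge|r|^2+D^2$. Hence $H_0\le(5\kappa^2-65\kappa^4)D^2\le0$. ∎

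Next we attach these two players to a given team. For $w=(t,b,a,\bar x)\in\mathbb R^{2+m+n}$, introduce

$$G(w,x,u)=a^*u-|x-\bar x|^2-tb,\qquad \sigma_\mu(w)=\sup_xG(w,x,\mu(x)).$$

**Lemma 2.** *Let $c\ge1$ be an integer and $\beta=(c+3)^2$.*

*(a) If $|\mu(x)|\le c|x|$ for all $x$, then $\sigma_\mu(0)=0$ and*

$$|\sigma_\mu(w)-\sigma_\mu(w')|\le\beta\max(|w|,|w'|)\,|w-w'|.\tag{5}$$

*The function $s\mapsto\sigma_\mu(sw)/s$, with value $0$ at $s=0$, has Lipschitz constant $2\beta|w|^2$.*

*(b) For enumerable $\Gamma\subset\mathbb Q^{2+m+n}$, the set of $\mu\in\mathcal C$ such that*

$$|\mu(x)|\le c|x|\ \text{ for all }x,\qquad \sigma_\mu(sw)\le0\ \text{ for all }w\in\Gamma,\ s\in\mathbb R\tag{6}$$

*is representable with two additional players, $M=1$, $R_0=I$ and $R_1=0$.*

**Proof.** (a) Write

$$\sigma_\mu(w)=-|\bar x|^2-tb+\sup_x\{a^*\mu(x)+2\bar x^*x-|x|^2\},$$

and let $\rho=\max(|w|,|w'|)$. For both $w$ and $w'$, the expression in braces is zero at $x=0$ and negative for $|x|>(c+2)\rho$. The two suprema therefore differ by at most $(c+2)^2\rho|w-w'|$. The remaining terms differ by at most $2\rho|w-w'|$, which proves (5).

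For $0<|s'|\le|s|$, we have

$$\frac{\sigma_\mu(sw)}s-\frac{\sigma_\mu(s'w)}{s'}=\frac{\sigma_\mu(sw)-\sigma_\mu(s'w)}{s}+\sigma_\mu(s'w)\frac{s'-s}{ss'} .$$

By (5), each term on the right is at most $\beta|w|^2|s-s'|$ in absolute value. The case $s'=0$ follows directly from (5).

(b) Add the players of Lemma 1 and take

$$F_0=H_0+|u|^2-c^2|x|^2,\qquad F_1=H_1+G(w,x,u)-\beta\,w^*\tilde g .$$

Consider a solution. At $x=0$ we get $H_0\le0$, and at $x=0$, $w=0$ we get $H_1\le0$. Thus Lemma 1(a) applies. The inequality $F_1\le0$ at $y=0$, $z=(0,sw)$ now gives $\sigma_\mu(sw)\le0$ for $w\in\Gamma$. The inequality $F_0\le0$ at $y=0$, $z=0$ gives $|\mu(x)|\le c|x|$.

Conversely, let $\mu$ satisfy (6). By continuity, $\sigma_\mu\le0$ on $\Sigma$. Since $\Sigma$ is invariant under scaling, a point $w'\in\Sigma$ nearest to $w$ has $|w'|\le|w|$. So (5) gives

$$\sigma_\mu(w)\le\beta|w|\operatorname{dist}(w,\Sigma).$$

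Take $h$ and $g$ from Lemma 1(b), and let $\tilde g=\operatorname{dist}(w,\Sigma)\,w/|w|$, with $\tilde g=0$ at $w=0$. Then $F_0\le0$ and $F_1\le0$. ∎

## V. Characterization of the Feasible Decisions

Each inequality in (6) involves only one measurement per player, whereas a general convex set couples arbitrarily many values of the same function. We first describe such a set by an enumerable family of long inequalities, and then split them into short ones.

Fix a set $\mathcal D$ with (P1)–(P4), and a computable enumeration of each $\mathbb Q^{p_i}$. Call a finite list of samples *$L$-admissible* if one can add, for each player, a sample at each of the first $L$ rational points, so that

- all samples satisfy $|u|\le c|v|$, and
- together they show no pattern produced in the first $L$ steps of the enumeration in (P4).

This is a first-order condition on the list. Samples of a decision in $\mathcal D$ are $L$-admissible for every $L$.

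**Lemma 3.** *Suppose that $L$-admissible lists $(i_k,v_k^L,u_k^L)_{k=1}^K$ converge to $(i_k,v_k,u_k)_{k=1}^K$ along a sequence $L\to\infty$, and that the pairs $(i_k,v_k)$ are distinct. Then some $\nu\in\mathcal D$ has $\nu_{i_k}(v_k)=u_k$ for all $k$.*

**Proof.** Pass to a diagonal subsequence along which the added samples converge at every rational point. A pattern consists of finitely many open boxes, so neither the set of limit samples nor its closure shows a listed pattern.

By density and the bound $|u|\le c|v|$, the closure contains a sample over every pair $(i,v)$. Choose one for each pair, taking $u_k$ at $(i_k,v_k)$. The resulting decision shows no listed pattern, and so it lies in $\mathcal D$. ∎

A *test* consists of a rational number $b$ and a list $(i_k,a_k,\bar v_k)_{k=1}^K$ with $a_k\in\mathbb Q^{m_{i_k}}$ and $\bar v_k\in\mathbb Q^{p_{i_k}}$. Given a test and a decision $\mu$, define the partial sums

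$$V_k(s)=\sum_{k'=1}^k\ \sup_v\big\{s\,a_{k'}^*\mu_{i_{k'}}(v)-|v-s\bar v_{k'}|^2\big\}.$$

**Lemma 4.** *There is an enumerable family of tests with the following properties.*

*(a) If $\mu\in\mathcal D$, then $V_K(s)\le bs^2$ for every test and every $s$.*

*(b) If $\mu\notin\mathcal D$, then $V_K(s)>(b+K)s^2$ for some test and some $s$.*

**Proof.** Call a test *certified* if, for some $L$, every $L$-admissible list $(i_k,v_k,u_k)_{k=1}^K$ satisfies

$$\sum_k\big(a_k^*u_k-|v_k-\bar v_k|^2\big)\le b .$$

The certified tests are enumerable by Proposition 2. Our family consists of their rescalings, in which $a_k,\bar v_k,b$ are replaced by $\rho a_k,\rho\bar v_k,\rho^2b$ for a positive integer $\rho$.

For $\mu\in\mathcal D$, a certified test has $V_K(1)\le b$. Applying this to $s^{-1}\mu(s\,\cdot)$ gives $V_K(s)\le bs^2$ for $s\neq0$, and $V_K(0)=0$. Rescaling preserves this property, which proves (a).

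Now let $\mu\notin\mathcal D$. Showing a pattern is an open condition on a decision, so $\mathcal D$ is closed and convex in $\mathcal C$. A continuous linear functional on $\mathcal C$ depends on finitely many values. Thus the Hahn–Banach theorem gives distinct pairs $(i_k,v_k)$, vectors $a_k$ and a number $b$ such that

$$\sup_{\nu\in\mathcal D}\sum_ka_k^*\nu_{i_k}(v_k)<b<\sum_ka_k^*\mu_{i_k}(v_k).\tag{7}$$

If $\mathcal D$ is empty, take $K=1$, $a_1=0$ and $b=-1$. By (P1), we may take $a_k$ and $b$ rational.

For each $L$, choose rational $\bar v_k^L$ within $1/L$ of $v_k$, and form the test with data $a_k/L$, $\bar v_k^L$, $b/L$. For large $L$, the decision $\mu$ has

$$V_K(1)\ge\frac1L\sum_ka_k^*\mu_{i_k}(v_k)-\frac K{L^2}>\frac bL .\tag{8}$$

Suppose that infinitely many of these tests are not certified. For those $L$, there are $L$-admissible lists with

$$\sum_ka_k^*u_k^L-L\sum_k|v_k^L-\bar v_k^L|^2>b .$$

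Since $|u_k^L|\le c|v_k^L|$, this forces $v_k^L\to v_k$. Along a subsequence, $u_k^L\to u_k$ with $\sum_ka_k^*u_k\ge b$. Lemma 3 then contradicts (7).

So $\mu$ violates a certified test at $s=1$, with some margin $\varepsilon>0$ in (8). Rescale that test with $\rho^2\varepsilon>K$ and take $s=1/\rho$. This gives (b). ∎

We can now prove the main result.

**Theorem 2.** *A set $\mathcal D\subset\mathcal C$ is representable if and only if it satisfies (P1)–(P4). In that case, it has a representation with $M=1$, $R_0=I$, $R_1=0$ and four additional players, whose dimensions depend only on $n$ and $m$.*

**Proof.** Necessity is Theorem 1. For sufficiency, we add two players with decisions $\Phi_0,\Phi_1:\mathbb R^2\to\mathbb R$, which take turns in storing the partial sums of the tests. We write $\Phi_k$ for $\Phi_{k\bmod2}$.

Enumerate the tests of Lemma 4. For each test, choose a positive integer $C\ge2\beta\sum_k(|a_k|^2+|\bar v_k|^2)$. For each $k=1,\dots,K-1$, take a positive integer $l$ that has not been used before, and define the address

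$$\bar\xi_k=2(l+2)\,C\,(1,l)\in\mathbb Q^2 .$$

For $k=1,\dots,K$ and all $s,v,\xi,\xi'$, impose

$$\begin{aligned}&s\,a_k^*\mu_{i_k}(v)-|v-s\bar v_k|^2+\big[s\Phi_{k-1}(\xi')-|\xi'-s\bar\xi_{k-1}|^2\big]\\&\qquad+\big[-s\Phi_k(\xi)-|\xi-s\bar\xi_k|^2\big]\le b_ks^2 .\end{aligned}\tag{9}$$

Here $b_k=1$ for $k<K$ and $b_K=b+1$. The first bracket is omitted for $k=1$, and the second for $k=K$.

Each player occurs at most once in (9). Hence (9) is a condition of the form in (6) for the enlarged team, with $w=(1,b_k,a,\bar x)$ and with zero blocks in $a$ and $\bar x$ for the players that do not occur. By Lemma 2, two more players enforce exactly these conditions together with the gain bound $c$. It remains to show that $\mu$ extends to such a decision $(\mu,\Phi_0,\Phi_1)$ if and only if $\mu\in\mathcal D$.

Suppose that (9) holds. Take $\xi=s\bar\xi_k$ and $\xi'=s\bar\xi_{k-1}$, take the supremum over $v$, and sum over $k$. The terms with $\Phi_0$ and $\Phi_1$ cancel, which leaves $V_K(s)\le(b+K)s^2$. By Lemma 4(b), $\mu\in\mathcal D$.

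Conversely, let $\mu\in\mathcal D$. On the lines through the addresses, define

$$\Phi(0)=0,\qquad\Phi(s\bar\xi_k)=V_k(s)/s .$$

By Lemma 2(a), $V_k(s)/s$ has Lipschitz constant $C$. Therefore $\Phi$ is $1$-Lipschitz on each line, and $|\Phi(s\bar\xi_k)|\le C|s|$. For $l'\ne l$, the distance from $(1,l)$ to the line through $(1,l')$ is

$$\frac{|l-l'|}{\sqrt{1+l'^2}}\ge\frac1{l+2}.$$

So $s\bar\xi_k$ is at distance at least $2|\Phi(s\bar\xi_k)|$ from every other line. It follows that $\Phi$ is $1$-Lipschitz on the union of the lines. Extend it to $\mathbb R^2$ by Proposition 4, and take $\Phi_0=\Phi_1=\Phi$. The gain bound holds, since $|\Phi(\xi)|\le|\xi|$.

As $|s|\rho-\rho^2\le s^2/4$ for all $\rho$, the two brackets in (9) are at most $V_{k-1}(s)+s^2/4$ and $-V_k(s)+s^2/4$. The left side of (9) is thus at most $s^2/2$ for $k<K$, and at most $V_K(s)+s^2/4$ for $k=K$. Lemma 4(a) now gives (9). ∎

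**Remark.** The number of constraints cannot be reduced. By [3], a nonempty set represented with $M=0$ contains a linear decision.

We next determine which single functions can be enforced. A function is *computable* if an algorithm finds its value to any accuracy from rational approximations of its argument [17].

**Theorem 3.** *For $f\in\mathcal C$, the set $\{f\}$ is representable if and only if $f$ is homogeneous and computable.*

**Proof.** A computable function is continuous, and the complement of its graph is an enumerable union of rational open boxes [17]. This gives (P4). If $f$ is also homogeneous, then (P1)–(P3) hold, and Theorem 2 applies.

Conversely, let $\{f\}$ be representable. Then $f$ is homogeneous by (P1) and (P3). To compute $f_i(v)$, take for $L=1,2,\dots$ a rational $\bar v^L$ within $1/L$ of $v$. Let $U_L$ be the set of all $u$ such that some sample $(i,v',u)$ with $|v'-\bar v^L|\le1/L$ is $L$-admissible.

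The sets $U_L$ are uniformly bounded and contain $f_i(v)$. By Lemma 3, every cluster point of a sequence $u^L\in U_L$ equals $f_i(v)$, so their diameters tend to zero. Using Proposition 2, we can therefore search for an $L$ and a rational ball of any prescribed radius that contains $U_L$. ∎

**Example 2.** The Weierstrass function

$$f(\rho\cos\vartheta,\rho\sin\vartheta)=\rho\sum_{k\ge0}2^{-k}\cos(13^k\vartheta)$$

is homogeneous, computable and nowhere differentiable. It is therefore the only feasible decision of one player in some team with two convex quadratic constraints.

**Example 3.** Let $A$ and $B$ be disjoint enumerable sets of integers that no decidable set separates. Consider the functions $\mu:\mathbb R^2\to\mathbb R$ with $|\mu(v)|\le|v|$ that equal $v_1$ on the cones $|v_2-kv_1|<|v_1|/2$ with $k\in A$, and $-v_1$ on those with $k\in B$. This set is nonempty and satisfies (P1)–(P4). Computing $\mu(1,k)$ within $1/2$ would separate $A$ from $B$. Thus there is a feasible system (1) that has no computable solution.

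## VI. The Optimal Worst Case Cost

Now consider the optimization problem

$$\gamma_\star=\inf_{\mu\in\mathcal C}\ \sup_{x\ne0}\frac{F_0(x,\mu(x))}{|x|^2}\quad\text{subject to }F_j(x,\mu(x))\le0\ \text{ for all }x,\ j=1,\dots,M.\tag{10}$$

For the cost, the two players of Lemma 1 are already universal.

**Theorem 4.** *Let $\varepsilon>0$ be rational and let $\omega\in(\varepsilon,1]$ be left-c.e. From $\varepsilon$ and an enumeration of the rationals below $\omega$, one can compute a problem (10) with $N=2$, $M=2$ and fixed dimensions, such that $\gamma_\star=\omega$ and the best feasible linear decision has cost $1$.*

**Proof.** For $w\in\mathbb R^2$, let $J(w)=\varepsilon w_1^2+w_2^2$. The set

$$\Gamma=\{w\in\mathbb Q^2:\ J(w)<\omega|w|^2\}$$

is enumerable and spans $\mathbb R^2$, and the supremum of $J(w)/|w|^2$ over $\Gamma$ is $\omega$. Take $H_0\le0$ and $H_1\le0$ from Lemma 1 as the constraints, and take the cost

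$$F_0=J(w-\tilde g)+\varepsilon|g|^2+\frac{\varepsilon}{2\kappa^4}|h|^2 .$$

A feasible decision has $\tilde g(0,w)=0$ for $w\in\Gamma$. Evaluating the cost at $y=0$, $z=(0,w)$ gives $\gamma_\star\ge\omega$.

For the reverse inequality, take $h$ and $g$ from Lemma 1(b), and let $w-\tilde g$ be a point of $\Sigma$ nearest to $w$. This decision is feasible, and

$$F_0\le\omega|w|^2+\varepsilon|\zeta|^2+\varepsilon|y|^2\le\omega|x|^2 .$$

Finally, the zero decision is feasible and has cost $1$. A feasible linear decision has $\tilde g(0,w)=0$ on the span of $\Gamma$, so its cost at $w=(0,1)$ is at least $1$. ∎

Adding a rational multiple of $|x|^2$ to the cost shows that every left-c.e. real is an optimal cost. The converse is proved in the next section.

**Corollary 1.** *For $N=M=2$, no algorithm approximates $\gamma_\star$ within a fixed factor. Moreover, for every rational $\varepsilon\in(0,1/2)$, there is a problem with $\gamma_\star=2\varepsilon$ in which linear decisions have optimal cost $1$ and no feasible semialgebraic decision does better.*

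**Proof.** Given a Turing machine, let $\omega=1$ if it halts and $\omega=2\varepsilon$ otherwise. The rationals below $\omega$ can be enumerated by running the machine, so Theorem 4 applies. For small $\varepsilon$, an approximation of $\gamma_\star$ would decide whether the machine halts.

If a feasible semialgebraic decision with cost below $1$ exists, this can be confirmed in finite time. One runs through all forms of the defining formula, quantifies over its real coefficients, and uses Proposition 2. No such decision exists when the machine halts. If one existed for every machine that does not halt, the halting problem would be decidable. ∎

## VII. Computation of the Optimal Cost

Although $\gamma_\star$ may be uncomputable, it is always a limit of semidefinite programs. For $\eta>0$, choose finite sets $\mathcal A_i$ of rational unit vectors that are $\eta$-dense in the unit sphere of $\mathbb R^{p_i}$. Introduce a variable $\theta_i(a)\in\mathbb R^{m_i}$ for each $a\in\mathcal A_i$. For every choice of $a_i\in\mathcal A_i$, put

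$$X=\mathbf{diag}(a_1,\dots,a_N),\qquad U=\mathbf{diag}(\theta_1(a_1),\dots,\theta_N(a_N)),$$

and require

$$X^*Q_jX+X^*S_jU+U^*S_j^*X+U^*R_jU\preceq\begin{cases}\gamma I,&j=0,\\0,&j\ge1.\end{cases}\tag{11}$$

As in [5], a Schur complement turns (11) into linear matrix inequalities. Let $\gamma_\eta$ be the infimum of $\gamma$ subject to (11).

**Theorem 5.** *We have $\gamma_\eta\le\gamma_\star$, and $\gamma_\eta\to\gamma_\star$ as $\eta\to0$. Consequently, the finite optimal costs of (10) are exactly the left-c.e. reals. If some decision $\nu$ of finite cost satisfies $F_j(x,\nu(x))\le-\alpha|x|^2$ for all $x$ and $j\ge1$, where $\alpha>0$, then $\gamma_\star-\gamma_\eta=O(\eta)$.*

**Proof.** For $\gamma>\gamma_\star$, the feasible decisions of cost at most $\gamma$ form a nonempty compact convex set. The commuting maps $\mu\mapsto s^{-1}\mu(s\,\cdot)$ preserve it, so it contains a homogeneous decision by Proposition 3. Then $\theta_i(a)=\mu_i(a)$ satisfies (11). Hence $\gamma_\eta\le\gamma_\star$.

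Conversely, take a solution of (11). For $x_i\ne0$, choose $a\in\mathcal A_i$ nearest to $x_i/|x_i|$, and put

$$\tilde x_i=|x_i|\,a,\qquad\mu_i^\eta(x_i)=|x_i|\,\theta_i(a).$$

Let both be zero for $x_i=0$. Then $|\tilde x|=|x|$ and $|\tilde x-x|\le\eta|x|$. By (11), the pair $(\tilde x,\mu^\eta(x))$ satisfies the constraints and the cost bound $\gamma|x|^2$. It follows that $|\mu^\eta(x)|\le c|x|$, and that $(x,\mu^\eta(x))$ violates each of these inequalities by at most $C\eta|x|^2$. Here $c$ and $C$ depend only on the data and on an upper bound for $\gamma$.

If $\gamma>\liminf\gamma_\eta$, a pointwise cluster point of such decisions is feasible and has cost at most $\gamma$. This proves the convergence. A rational number is thus below $\gamma_\star$ if and only if it is below some $\gamma_{1/k}$, and each such comparison is decidable by Proposition 2. So a finite $\gamma_\star$ is left-c.e., and Section VI gives the converse.

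For the last claim, let $\tau=C\eta/(\alpha+C\eta)$. By convexity, $(1-\tau)\mu^\eta+\tau\nu$ is feasible and has cost at most $\gamma+O(\eta)$. Letting $\gamma$ decrease to $\gamma_\eta$ completes the proof. ∎

## VIII. Conclusions

We have determined what convex quadratic constraints can express in a deterministic static team. With one inequality, linear decisions suffice. With two, every bounded, convex, scale invariant and effectively closed set of decisions occurs, and every computable homogeneous function can be enforced. The optimal costs are exactly the left-c.e. reals, while strict feasibility restores computability through semidefinite programming.

We do not know the least number of additional players in Theorem 2, or whether $\gamma_\star$ is always computable when (10) has a single constraint. It would also be of interest to characterize the feasible sets when the measurements $y_i=C_ix$ are linearly dependent.

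## Appendix

**Proposition 1** (Davis, Putnam, Robinson and Matiyasevich, in universal form [18])**.** *For every $d$, there are integers $d'\ge d$ and $\Delta$ with the following property. From an enumeration of a set $\Gamma\subset\mathbb Z^d$, one can compute an integer polynomial in $d'$ variables, of degree at most $\Delta$, such that $\Gamma$ is the projection of its integer zero set onto the first $d$ coordinates.*

**Proposition 2** (Tarski [19])**.** *There is an algorithm that decides the truth of first-order sentences over the reals built from polynomial inequalities with rational coefficients.*

**Proposition 3** (Markov and Kakutani [20])**.** *A commuting family of continuous affine self-maps of a nonempty compact convex set in a Hausdorff topological vector space has a common fixed point.*

**Proposition 4** (McShane [21])**.** *A real $1$-Lipschitz function on a subset of a metric space extends to a $1$-Lipschitz function on the whole space.*
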